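# A NECESSARY AND SUFFICIENT STEP-SIZE CONDITION FOR A GRADIENT ALGORITHM FINDING THE MINIMUM-NORM LEAST-SQUARES SOLUTION OF THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the regularized gradient algorithm of Qu and Liu for the split feasibility problem in Hilbert spaces, with predetermined positive step sizes $\gamma_k$ and positive regularization parameters satisfying $\alpha_k\to0$ and $\sum\alpha_k\gamma_k=\infty$. We determine all step-size sequences for which it converges in norm to the minimum-norm least-squares solution, for every problem having a least-squares solution, every starting point and all such $\alpha_k$. They are exactly the bounded sequences for which an explicit supremum of products $G(\varepsilon)$ is finite for all $\varepsilon>0$. For bounded steps and a given operator $A$, finiteness for one $\varepsilon<1/(1+\|A\|^2)$ is sufficient. The necessity of the product condition is proved with inconsistent, infinite-dimensional problems.

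**Key words:** *gradient algorithm, split feasibility problem, minimum-norm solution, long step sizes*

**Mathematics Subject Classification:** *90C25, 47J25, 65K05*

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ nonempty closed convex sets, and $A:H_1\to H_2$ a bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [5] asks for
$$x^*\in C\quad\text{with}\quad Ax^*\in Q.\tag{1.1}$$
The function
$$f(x)=\tfrac12\|(I-P_C)x\|^2+\tfrac12\|(I-P_Q)Ax\|^2\tag{1.2}$$
is convex, and its gradient has Lipschitz constant $L=1+\|A\|^2$. We call its minimizers *least-squares solutions*. If (1.1) is consistent, they are precisely its solutions. When they exist, $\tilde x$ denotes the one of least norm.

Xu [16] obtained the minimum-norm solution by regularizing Byrne's CQ algorithm [4]. Qu and Liu [13] considered the unconstrained iteration
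$$x^{k+1}=x^k-\gamma_k\big(\nabla f(x^k)+\alpha_kx^k\big).\tag{1.3}$$
For consistent finite-dimensional problems, their Theorem 3.3 gives $x^k\to\tilde x$ provided that $\alpha_k\to0$, $\gamma_k\to0$, $\sum\alpha_k\gamma_k=\infty$, and
$$0<\gamma_k<\frac{\alpha_k}{(L+\alpha_k)^2},\qquad\frac{|\gamma_{k+1}-\gamma_k|+\gamma_k|\alpha_{k+1}-\alpha_k|}{(\alpha_{k+1}\gamma_{k+1})^2}\to0.\tag{1.4}$$

Weaker sufficient conditions are known for this and related schemes; see [3, 11, 14, 17]. In all of them the steps are eventually at most twice the reciprocal of the Lipschitz constant. For the continuous gradient flow, a vanishing, nonintegrable regularization parameter suffices [6]. Accordingly, we call $\{\alpha_k\}$ *admissible* if
$$\alpha_k>0,\qquad\alpha_k\to0,\qquad\sum_k\alpha_k\gamma_k=\infty.$$
For gradient descent without regularization, particular schedules with steps beyond $2/L$ are known to be safe, and even faster [1, 7, 8, 19]. This raises the question of exactly which step sizes can be used in (1.3).

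For $\varepsilon>0$, an *$\varepsilon$-chain* is a list of indices $k_0<\dots<k_r$, $r\ge0$, with every $\gamma_{k_i}>\varepsilon$. Its *gain* is
$$\prod_{i=1}^r\frac{\gamma_{k_i}-\varepsilon}{s_i+\varepsilon},\qquad s_i=\sum_{k_{i-1}<k<k_i}\gamma_k.\tag{1.5}$$
Let $G(\varepsilon)\in[1,\infty]$ be the supremum of the gains, with $G(\varepsilon)=1$ if there is no chain. We prove two results.

- If $\{\gamma_k\}$ is bounded, $G(\varepsilon)<\infty$ for some $\varepsilon<1/L$, and a least-squares solution exists, then $x^k\to\tilde x$ for every admissible $\{\alpha_k\}$ (Theorem 3.3). This contains the theorem of [13], removes (1.4), and allows infinitely many steps beyond $2/L$.
- A positive sequence $\{\gamma_k\}$ has this convergence property for all SFPs in Hilbert spaces with a least-squares solution if and only if it is bounded and $G(\varepsilon)<\infty$ for all $\varepsilon>0$ (Theorem 3.5).

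Products similar to (1.5) occur in the finite-horizon lower bounds for gradient descent of Ma and Chen [12], Jung, Cho and Yun [10], Ye and Liu [18], and Jeong and Hong [9]. Our necessity proof takes from [10, 18] the chain of two-dimensional terms, and from [18] the idea of building a bending trajectory backwards. We realize such chains inside one SFP and trigger them by the regularization term. The sufficiency proof, like [1, 7, 8, 19], measures progress over groups of steps, but it assumes no periodic or recursive structure. To our knowledge, no characterization among all positive step-size sequences has been published for (1.3).

Section 2 establishes an estimate for groups of gradient steps. Section 3 proves the two theorems and gives examples, and Section 4 concludes.

## 2 Preliminaries

Standard facts about conjugates and proximal maps can be found in [2]. In this section $\psi$ is a convex function on a real Hilbert space, with Lipschitz gradient and minimum value $0$. The vectors $u,g$ range over the domain of the conjugate $\psi^*$. For a polynomial $q$ of degree at most two, put
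$$\ell_u(x)=\langle u,x\rangle-\psi^*(u),\qquad D_t(x,u)=2t\ell_u(x)-t^2\|u\|^2,$$
$$B(q;x,u)=q'(0)\ell_u(x)+q(0)\|u\|^2.$$
Then $\ell_u(x)$ is concave in $u$, and $\ell_u(x)\le\psi(x)$ with equality for $u=\nabla\psi(x)$. Expansion gives
$$B(q(\cdot+t);x-tu,u)=B(q;x,u)+\tfrac12q''D_t(x,u).\tag{2.1}$$
For $\rho\ge0$, let $g_\rho(x)$ be the unique solution of $g=\nabla\psi(x-\rho g)$.

**Lemma 2.1.** *If $q(0)\ge0$ and $q'(0)\ge0$, then $B(q;x,g_\rho(x))$ is nonnegative and nonincreasing in $\rho$.*

*Proof.* We have $\ell_{g_\rho}(x)=\psi(x-\rho g_\rho)+\rho\|g_\rho\|^2\ge0$. The vector $g_\rho$ maximizes $\ell_u(x)-\frac\rho2\|u\|^2$. For $\rho<\rho'$, adding the two maximality inequalities gives $\|g_{\rho'}\|\le\|g_\rho\|$. The inequality for $\rho$ then gives $\ell_{g_{\rho'}}(x)\le\ell_{g_\rho}(x)$. □

For $\pi(t)=\mu(t+\delta)(\sigma-t)$ with $\mu,\sigma>0$ and $\delta\ge0$, define the finite quantity
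$$V(\pi;x)=\mu\sup_u\big\{D_\sigma(x,u)-(\sigma+\delta)\psi(x-\sigma u)\big\}.$$

**Lemma 2.2.**

(1) $V(\pi(\cdot+t);x-tg)\le V(\pi;x)-\mu D_t(x,g)$ *for* $0\le t<\sigma$.

(2) $V(\pi;x)\ge B(\pi;x,g_\sigma(x))$.

*Proof.* Given $u'$, define $u$ by $\sigma u=tg+(\sigma-t)u'$. Concavity of $\ell_u(x)$ yields
$$D_\sigma(x,u)\ge D_t(x,g)+D_{\sigma-t}(x-tg,u').$$
The endpoint $x-\sigma u$ and the sum $\sigma+\delta$ are the same in both suprema, so (1) follows. For (2), take $u=g_\sigma(x)$ and use $\psi(x-\sigma u)=\ell_u(x)-\sigma\|u\|^2$. □

Fix $x$. For $\sigma>0$, $a\ge0$ and $a+b\sigma>0$, let $\pi$ be the quadratic with $\pi(0)=a$, $\pi'(0)=b$, $\pi(\sigma)=0$, and put $M_\sigma(a,b)=V(\pi;x)-b\psi(x)$.

**Lemma 2.3.**

(1) *$M_\sigma$ is subadditive in $(a,b)$ and nonincreasing in $b$, and $M_\sigma(0,b)\le0$.*

(2) *If $a>0$ and $b\ge0$, then $M_\sigma(a,b)$ is nonincreasing in $\sigma$.*

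*Proof.* Since $\mu\sigma=b+a/\sigma$ and $\mu\delta=a/\sigma$,
$$M_\sigma(a,b)=\sup_u\Big\{\frac a\sigma\big[\psi(x)-\psi(x-\sigma u)\big]-\Big(b+\frac a\sigma\Big)N_\sigma(u)\Big\},$$
where
$$N_\sigma(u)=[\psi(x-\sigma u)-\ell_u(x-\sigma u)]+[\psi(x)-\ell_u(x)]\ge0.$$
This proves (1).

For (2), replace $\psi$ by $\psi(x+\cdot)-\psi(x)$. Then $\psi^*\ge0$, and the expression being maximized is
$$F_\sigma(u)=-\Big(b+\frac{2a}\sigma\Big)\psi(-\sigma u)-2\Big(b+\frac a\sigma\Big)\psi^*(u)-(a+b\sigma)\|u\|^2.$$
It is strongly concave and upper semicontinuous, so it has a maximizer. We have $\psi(-\sigma u)\ge-\sigma\langle\nabla\psi(0),u\rangle$. Comparison with $F_\sigma(\nabla\psi(0))$ therefore bounds $\|u\|$ and $\psi^*(u)$ at the maximizer, locally uniformly in $\sigma$. Hence $M_\sigma$ is locally Lipschitz in $\sigma$. Where it is differentiable, its derivative is $\partial_\sigma F_\sigma(u)$ at the maximizer $u$.

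Put $z=-\sigma u$ and $v=\nabla\psi(z)$. The optimality condition reads
$$u=\nabla\psi(p),\qquad p=z+\tau v,\qquad\tau=\frac{\sigma(2a+b\sigma)}{2(a+b\sigma)}.$$
Monotonicity gives $\langle u-v,v\rangle\ge0$, and convexity gives
$$\psi(z)+\psi^*(u)=\psi(z)-\psi(p)+\langle u,p\rangle\le\tau\langle u-v,v\rangle-\sigma\|u\|^2.$$
Consequently
$$\begin{aligned}\partial_\sigma F_\sigma(u)&=\frac{2a}{\sigma^2}\big[\psi(z)+\psi^*(u)\big]+\Big(b+\frac{2a}\sigma\Big)\langle u,v\rangle-b\|u\|^2\\&\le\Big(b+\frac{2a}\sigma\Big)\Big[\frac a{a+b\sigma}\langle u-v,v\rangle-\langle u-v,u\rangle\Big]\\&\le-\Big(b+\frac{2a}\sigma\Big)\|u-v\|^2\le0.\qquad\square\end{aligned}$$

A *profile* is a concave piecewise affine function $w$ on $[0,\infty)$ with affine pieces $w_1,\dots,w_r$, slopes $\kappa_1>\dots>\kappa_r=1$ and corners $0<\sigma_1<\dots<\sigma_{r-1}$. If $r\ge2$ we also require $w_1(0)+w_2(0)\ge0$. Set $\sigma_0=0$ and $\sigma_r=\infty$.

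Each $\pi_i=w_{i+1}^2-w_i^2$ has the form used above, with root $\sigma_i$ and $\mu_i=\kappa_i^2-\kappa_{i+1}^2$. Define
$$U(w;x,g)=B(w_1^2;x,g)+\sum_{i<r}V(\pi_i;x).$$

**Lemma 2.4.** *Let $w$ be a profile and $W=w(0)$.*

(1) *If $0\le t<\sigma_1$, then $U(w(\cdot+t);x-tg,g)\le U(w;x,g)+D_t(x,g)$.*

(2) *Let $W\ge0$ and $0\le\rho\le\min\{1,\sigma_1\}$, and let $\hat w$ be the minimum of the pieces $w_i$ with $\sigma_i>1$. Then $U(\hat w;x,g_1(x))\le U(w;x,g_\rho(x))$.*

(3) *If $W\ge0$ and $g=\nabla\psi(x)$, then $U(w;x,g)\ge2W\psi(x)+W^2\|g\|^2$.*

(4) *Let $W>0$, $\kappa>1$ and $g=\nabla\psi(x)$. Then $\hat w(t)=\min\{w(t),\kappa t-W\}$ is a profile whose first corner exceeds $W/\kappa$, and $U(\hat w;x,g)\le U(w;x,g)$.*

*Proof.* Part (1) follows from (2.1), Lemma 2.2(1) and $\kappa_1^2-\sum\mu_i=1$.

Suppose that each $w_i^2-q$ has nonnegative value and derivative at $0$. Lemmas 2.1 and 2.2(2) give, for $\rho\le\sigma_i$,
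$$B(w_i^2-q;x,g_\rho(x))+V(\pi_i;x)\ge B(w_{i+1}^2-q;x,g_{\sigma_i}(x)).$$
For (2), apply this with $q=0$ at the successive corners $\sigma_i\le1$, and then use Lemma 2.1. For (3), apply it with $q(t)=W^2+2Wt$ at all corners, starting from $\rho=0$. The last term is nonnegative by Lemma 2.1.

In (4), the function $\kappa t-W-w(t)$ is convex, negative at $0$, and tends to infinity. It has a unique zero $\sigma$, and $\sigma>W/\kappa$. If $\sigma_{j-1}\le\sigma<\sigma_j$, the pieces of $\hat w$ are $\kappa t-W,w_j,\dots,w_r$. Since $w_j(0)\ge W$, it is a profile.

Put $a_i=w_i(0)^2-W^2$ and $b_i=2\kappa_iw_i(0)>0$. Then $a_1=0$ and $a_i>0$ for $i\ge2$. Writing $m_i=M_{\sigma_i}(a_{i+1}-a_i,b_{i+1}-b_i)$ and using $\ell_g(x)=\psi(x)$, we get
$$U(w;x,g)=b_r\psi(x)+W^2\|g\|^2+\sum_{i<r}m_i.$$
The same formula for $\hat w$ replaces $\sum_{i<j}m_i$ by $M_\sigma(a_j,b_j+2\kappa W)$.

We claim that $M_s(a_i,b_i)\le\sum_{l<i}m_l$ whenever $s>0$ and $s\ge\sigma_{i-1}$. For $i=1$ this is Lemma 2.3(1). For $s\ge\sigma_i$, the two parts of Lemma 2.3 give the induction step
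$$M_s(a_{i+1},b_{i+1})\le M_{\sigma_i}(a_{i+1},b_{i+1})\le M_{\sigma_i}(a_i,b_i)+m_i.$$
The claim for $i=j$ and monotonicity in $b$ prove (4). □

**Proposition 2.5.** *Let $f$ be convex, with minimum value $0$ and an $L$-Lipschitz gradient, $L<1$. Let $\{\gamma_k\}$ be positive and bounded, with $G(\varepsilon)<\infty$ for some $\varepsilon<1$. Put*
$$d_k(z)=\gamma_k\big[2f(z)+(1-\gamma_k)\|\nabla f(z)\|^2\big].$$
*There are $K,T>0$ with the following property. If $\sum_{k=m}^{n-1}\gamma_k\ge T$ and $z^{k+1}=z^k-\gamma_k\nabla f(z^k)$ for $m\le k<n$, then*
$$Kf(z^n)\le(K-1)f(z^m)+\sum_{k=m}^{n-1}d_k(z^k).\tag{2.2}$$

*Proof.* The function $f^*-\frac12\|\cdot\|^2$ is strongly convex. Its conjugate $\psi$ has a Lipschitz gradient and minimum value $0$, and $f(z)=\min_y\{\psi(y)+\frac12\|z-y\|^2\}$. Thus, for $g=\nabla f(z)$,
$$g=g_1(z),\qquad\ell_g(z)=f(z)+\tfrac12\|g\|^2,\qquad D_{\gamma_k}(z,g)=d_k(z).$$

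Choose $\Gamma>\max\{1,\sup\gamma_k\}$, and put $G=G(\varepsilon)$ and $S=\Gamma^2G$. Fix $m$. For $n\ge m$, define recursively $W_n=\bar w^n(1)$, where $\bar w^n(t)$ is the minimum of
$$S+t+\sum_{m\le j<n}\gamma_j\qquad\text{and}\qquad\frac{W_k}{\gamma_k-1}\Big(t+\sum_{k<j<n}\gamma_j\Big)\quad(m\le k<n,\ \gamma_k>1).$$

*Step 1: the size of $W_n$.* Unrolling the recursion, $W_n$ is the least of the quotients
$$\frac{(S+1+s_0)(1+s_1)\cdots(1+s_r)}{(\gamma_{k_1}-1)\cdots(\gamma_{k_r}-1)}.\tag{2.3}$$
Here $r\ge0$, $m\le k_1<\dots<k_r<n$ and $\gamma_{k_i}>1$. The numbers $s_0,\dots,s_r$ are the sums of the steps in the $r+1$ gaps left in $\{m,\dots,n-1\}$.

For $r=0$ the quotient is $S+1+s_0$. For $r\ge1$, let
$$P=\prod_{i=2}^r\frac{\gamma_{k_i}-1}{1+s_{i-1}},\qquad\theta=\frac{\Gamma-1}{\Gamma-\varepsilon}<1.$$
Comparison with (1.5) gives $P\le G\theta^{r-1}$. Splitting the chain at an interior gap gives $P\le G^2\Gamma/(1+s_i)$ for $0<i<r$. Hence (2.3) is at least
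$$\max\Big\{\Gamma\theta^{1-r},\ \frac{\max_is_i}{(\Gamma G)^2}\Big\}.$$
In particular $W_n\ge\Gamma$. Moreover $\sum_{k=m}^{n-1}\gamma_k\le(r+1)(\Gamma+\max_is_i)$. So $W_n\to\infty$ as this sum tends to infinity, uniformly in $m$.

*Step 2: propagation of profiles.* Write $g^k=\nabla f(z^k)$. We construct profiles $w^k$ with $w^k(0)\ge0$, all corners greater than $1$, and $w^k=\bar w^k$ on $[1,\infty)$. The numbers $U_k=U(w^k;z^k,g^k)$ will satisfy
$$U_{k+1}\le U_k+d_k(z^k).\tag{2.4}$$
Start with $w^m(t)=S+t$. Since $\|g^m\|^2\le2f(z^m)$, we have $U_m\le(4S+2S^2)f(z^m)$.

If $\gamma_k\le1$, apply Lemma 2.4(1) with $t=\gamma_k$. We arrive at $z^{k+1}$ with $g^k=g_{1-\gamma_k}(z^{k+1})$ and all corners greater than $1-\gamma_k$. Lemma 2.4(2) now gives $w^{k+1}$ and (2.4).

If $\gamma_k>1$, apply Lemma 2.4(1) with $t=1$. At $y=z^k-g^k$ we have $g^k=\nabla\psi(y)$, and the shifted profile has initial value $W_k$. Apply Lemma 2.4(4) with $\kappa=W_k/(\gamma_k-1)>1$, and then Lemma 2.4(1) with $t=\gamma_k-1$. We arrive at $z^{k+1}$ with a profile whose first piece is $\kappa t$.

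For this profile $U$ does not depend on its last argument. We may therefore replace $g^k$ by $g_0(z^{k+1})$ and apply Lemma 2.4(2). Since
$$D_1(z^k,g^k)+D_{\gamma_k-1}(y,g^k)=d_k(z^k),$$
we again obtain (2.4). In both cases $w^{k+1}$ has the required properties.

Finally, Lemma 2.4(1) with $t=1$ and Lemma 2.4(3) give
$$U_n+2f(z^n)\ge2W_n\psi(z^n-g^n)+W_n^2\|g^n\|^2\ge2W_nf(z^n).$$
Take $K=4S+2S^2+1$, and use Step 1 to choose $T$ so that $2W_n-2\ge K$. Summing (2.4) proves (2.2). □

## 3 Gradient algorithm and its convergence

**Algorithm 3.1.** Fix positive step sizes $\{\gamma_k\}$, an admissible sequence $\{\alpha_k\}$ and $x^0\in H_1$. For $k=0,1,2,\dots$, compute
$$x^{k+1}=(1-\alpha_k\gamma_k)x^k-\gamma_k\nabla f(x^k).$$

**Lemma 3.2** ([15]). *Suppose that $\varphi_i\ge0$ and $\varphi_{i+1}\le(1-\Lambda_i)\varphi_i+\Lambda_i\delta_i$, where $\Lambda_i\in[0,1]$, $\sum\Lambda_i=\infty$ and $\limsup\delta_i\le0$. Then $\varphi_i\to0$.*

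**Theorem 3.3.** *Assume that the SFP has a least-squares solution, that $\{\gamma_k\}$ is bounded, and that $G(\varepsilon)<\infty$ for some $\varepsilon<1/L$. Then Algorithm 3.1 converges in norm to $\tilde x$. The same holds with (1.2) replaced by any convex function that has a minimizer and an $L$-Lipschitz gradient.*

*Proof.* Choose $\varepsilon_1\in(\varepsilon,1/L)$, and replace $f,\gamma_k,\alpha_k,\varepsilon$ by
$$\varepsilon_1(f-\min f),\qquad\gamma_k/\varepsilon_1,\qquad\varepsilon_1\alpha_k,\qquad\varepsilon/\varepsilon_1.$$
The iterates and the gains do not change, and Proposition 2.5 now applies. Put $\lambda_k=\alpha_k\gamma_k$ and $\Gamma=\sup\gamma_k$.

Admissibility implies $\sum\gamma_k=\infty$. Divide the indices into consecutive blocks $[n_i,n_{i+1})$ on which the steps sum to a number in $[T,T+\Gamma]$. The block sums $\Lambda_i$ of the $\lambda_k$ satisfy $\Lambda_i\to0$ and $\sum\Lambda_i=\infty$.

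Consider a block $[m,n)$ with $\Lambda=\Lambda_i\le1$. Put
$$R=\|x^m-\tilde x\|+\|\tilde x\|,\qquad e=\sqrt{f(x^m)}\le R.$$
Let $z^k$ be the unregularized iterates starting from $z^m=x^m$. The constants in $O(\cdot)$ below depend only on $K,T,\Gamma$. We have
$$\begin{aligned}\|x^{k+1}-\tilde x\|&\le(1+\gamma_k+\lambda_k)\|x^k-\tilde x\|+\lambda_k\|\tilde x\|,\\\|x^{k+1}-z^{k+1}\|&\le(1+\gamma_k)\|x^k-z^k\|+\lambda_k\|x^k\|,\\\|\nabla f(z^{k+1})\|&\le(1+\gamma_k)\|\nabla f(z^k)\|.\end{aligned}$$
For $m\le k\le n$ these inequalities yield
$$\begin{gathered}\|x^k\|=O(R),\qquad\|x^k-z^k\|=O(\Lambda R),\\\|\nabla f(z^k)\|=O(e),\qquad\|x^k-x^m\|=O(e+\Lambda R).\end{gathered}\tag{3.1}$$
Thus the values of $f$ and of $\|\nabla f\|^2$ at $x^k$ and $z^k$ differ by $O(\Delta)$, where $\Delta=\Lambda R(e+\Lambda R)$. By (2.2),
$$Kf(x^n)\le(K-1)f(x^m)+\sum_{k=m}^{n-1}d_k(x^k)+O(\Delta).\tag{3.2}$$

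The standard inequality $\langle\nabla f(x),x-\tilde x\rangle\ge f(x)+\frac12\|\nabla f(x)\|^2$ gives
$$\|x-\gamma_k\nabla f(x)-\tilde x\|^2\le\|x-\tilde x\|^2-d_k(x).$$
Expanding the regularization term and using (3.1), we obtain
$$\begin{aligned}\|x^{k+1}-\tilde x\|^2\le{}&\|x^k-\tilde x\|^2-d_k(x^k)-2\lambda_k\langle x^m,x^m-\tilde x\rangle\\&+O\big(\lambda_kR(e+\Lambda R)\big).\end{aligned}$$
Sum over the block and add (3.2). Let $\varphi_i=\|x^{n_i}-\tilde x\|^2+Kf(x^{n_i})$. Young's inequality gives a constant $c$, independent of $i$, such that
$$\varphi_{i+1}\le\varphi_i-\tfrac12f(x^m)-2\Lambda\langle x^m,x^m-\tilde x\rangle+c\Lambda^2\big(\|x^m-\tilde x\|^2+\|\tilde x\|^2\big).$$
Once $K\Lambda_i\le\frac14$ and $c\Lambda_i\le\frac12$, it follows that
$$\varphi_{i+1}\le(1-\Lambda_i)\varphi_i+\Lambda_i\big(\omega_i+c\Lambda_i\|\tilde x\|^2\big),$$
where
$$\omega_i=\sup_x\Big\{-\frac{f(x)}{4\Lambda_i}-\frac12\|x-\tilde x\|^2-2\langle\tilde x,x-\tilde x\rangle\Big\}.$$

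Suppose that $\limsup\omega_i>0$. Along a subsequence there are points $v_i$ at which the expression in braces exceeds a fixed $c'>0$. These points are bounded, and $f(v_i)\to0$. A weak cluster point $v$ therefore minimizes $f$, so $\langle\tilde x,v-\tilde x\rangle\ge0$. This contradicts $-2\langle\tilde x,v_i-\tilde x\rangle>c'$.

Lemma 3.2 now gives $\varphi_i\to0$. The last estimate in (3.1) extends the convergence to the whole sequence. □

For the converse we need a planar construction, a variant of the bending trajectories of [18]. Fix $\eta\in(0,1]$ and put
$$J=\operatorname{diag}(1,1+\eta),\qquad|g|=\langle g,Jg\rangle^{1/2},\qquad\Omega=\{g\in\Re^2:|g|\le1,\ 0\le\eta g_2\le g_1\}.$$
Let $\chi\ge0$ be the support function of $\Omega$. Then
$$\chi(X,Y)=0\quad\text{if }X\le0\text{ and }X+Y/\eta\le0.\tag{3.3}$$

**Lemma 3.4.** *There is a constant $c_\eta$ with the following property. Let $n\ge0$, let $h_0,\dots,h_{n-1}>0$ have sum $s$, and let $t_0,\dots,t_n\in[1,1+\eta]$. There are vectors $P_k=(X_k,Y_k)$ and $g^k$, $0\le k\le n$, continuous in $(t_0,\dots,t_n)$, such that $P_n=(8\eta,8)$, $P_{k+1}=P_k-h_kg^k$ for $k<n$, and:*

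(1) *$P_k-g^k$ has positive entries, $g^k/t_k\in\partial\chi(P_k-g^k)$, and $\chi(P_k-g^k)\ge1$;*

(2) *$\eta/3\le g_1^n\le4\eta$ and $(1+2\eta)^{-1}\le g_2^n\le2$;*

(3) *$X_0+Y_0/\eta\le(1+2\eta)s+c_\eta$.*

*Proof.* Set $h_n=0$ and $P_{n+1}=(8\eta,8)$, and work backwards. Suppose that $X_{k+1}>0$ and $Y_{k+1}\ge8$. For $\rho>\max\{1,h_k-1\}$ let
$$g(\rho)=\big((1-h_k)I+\rho J\big)^{-1}P_{k+1}.$$
The number $|g(\rho)|$ decreases strictly to $0$. Its limit at the left endpoint is infinite if $h_k\ge2$, and is at least $8/3$ otherwise. Hence there is a unique $\rho_k$ with $|g(\rho_k)|=t_k$, and it depends continuously on the data. Put $g^k=g(\rho_k)$ and
$$P_k=P_{k+1}+h_kg^k=(I+\rho_kJ)g^k.$$

Let
$$\zeta_k=\frac{h_k}{1+\rho_k}\in[0,1),\qquad\theta_k=\frac{1+\rho_k}{1+(1+\eta)\rho_k}\le\theta:=\frac2{2+\eta}.$$
Then $X_{k+1}/X_k=1-\zeta_k$ and, by Bernoulli's inequality,
$$Y_{k+1}/Y_k=1-\theta_k\zeta_k\ge(1-\zeta_k)^\theta\ge1-\zeta_k.\tag{3.4}$$
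Thus $g_2^k/g_1^k=\theta_kY_k/X_k\le1/\eta$, so $g^k/t_k\in\Omega$. The vector $P_k-g^k=\rho_kJg^k$ is an outer normal of the ellipse $\{|g|\le1\}$ at $g^k/t_k$. This proves (1), with $\chi(P_k-g^k)=\rho_kt_k$.

Next, $g_1^n/g_2^n=\eta/\theta_n\in[\eta,2\eta]$ and $1\le|g^n|\le2$, which give (2). Finally, $X_0\le8\eta+(1+\eta)s$, and (3.4) gives $Y_0\le8\big(X_0/(8\eta)\big)^\theta$. Since $\theta<1$, (3) follows. □

**Theorem 3.5.** *For any positive sequence $\{\gamma_k\}$, the following are equivalent.*

(a) *For every SFP in real Hilbert spaces that has a least-squares solution, every $x^0$ and every admissible $\{\alpha_k\}$, Algorithm 3.1 converges in norm to $\tilde x$.*

(b) *The sequence $\{\gamma_k\}$ is bounded, and $G(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*Proof.* Theorem 3.3 shows that (b) implies (a).

Suppose that $\gamma_k\to\infty$ along an infinite set $\mathcal I$. Take $H_1=H_2=Q=\Re$, $C=[1,\infty)$ and $A=0$, so that $\tilde x=1$. Put $\alpha_k=1/(k+1)$ for $k\notin\mathcal I$. For $k\in\mathcal I$, the choices $\alpha_k\gamma_k=1$ and $\alpha_k\gamma_k=2$ give values of $x^{k+1}$ that differ by $x^k$. Select one with $|x^{k+1}-1|\ge|x^k|/2$. The resulting $\{\alpha_k\}$ is admissible, and $x^k\not\to1$.

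It remains to treat the case $\gamma_k\le\Gamma$ and $G(\varepsilon)=\infty$. Every factor in (1.5) is at most $\Gamma/\varepsilon$. Hence chains starting after any given index still have unbounded gains. Choose $\eta\in(0,1]$ and then $\beta$ such that
$$8\eta\Gamma\le\varepsilon,\qquad\beta\varepsilon\ge\max\{24,2c_\eta\},$$
and put $h_k=\beta\gamma_k$.

*Step 1: the form of the problem.* We shall choose Euclidean spaces $E_j$ and finite convex functions $\phi_j\ge0$ on them, $j\ge1$. On the Hilbert sum $H_1=\bigoplus E_j$, the function $\phi(x)=1+\sum_j\phi_j(x_j)$ is convex and lower semicontinuous. Take
$$C=H_1,\qquad H_2=H_1\times\Re,\qquad Ax=\sqrt\beta\,(x,0),\qquad Q=\sqrt\beta\operatorname{epi}\phi.$$
Then
$$f(x)=\frac\beta2\min_y\big\{\|x-y\|^2+\phi(y)^2\big\}\ge\frac\beta2,\qquad\nabla f(x)=\beta\big(x-y(x)\big),$$
where $y(x)$ is the minimizing point.

Call $E_j$ *idle* at $x$ if $\phi_j(x_j)=0$. In that case $y(x)_j=x_j$. Idle spaces can be omitted when computing $f(x)$ and the other components of $y(x)$.

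Let $x_j^0=-2^{-j}e_1$, where $e_1$ is the first unit vector of $E_j$. All spaces will be idle at $x^0$. Thus $f(x^0)=\beta/2$, and least-squares solutions exist.

Put $N_1=0$. Before stage $j$, the functions $\phi_1,\dots,\phi_{j-1}$ and the parameters $\alpha_k$, $k<N_j$, have been fixed, with $0<\alpha_k\gamma_k<1$. During stage $j$ we work in $E_1\oplus\dots\oplus E_j$ and omit the later terms.

*Step 2: the function $\phi_j$.* Put
$$\zeta_1=-2^{-j}\prod_{k<N_j}(1-\alpha_k\gamma_k),\qquad a_1=\frac{|\zeta_1|}{j+1}.$$
Choose an $\varepsilon$-chain $N_j\le k_0<\dots<k_r$ with gain at least $2\beta\Gamma/a_1$, and let $E_j=\Re^{r+1}$. Set $\alpha_{k_0}\gamma_{k_0}=1/(j+1)$. Provisionally set $\alpha_k=0$ for the other $k\in[N_j,k_r]$.

Let $t=(t_k)_{k_0<k\le k_r}$ have entries in $[1,1+\eta]$. For $i=1,\dots,r$, apply Lemma 3.4 to the steps $h_k$, $k_{i-1}<k<k_i$, and the numbers $t_k$, $k_{i-1}<k\le k_i$. Denote its first point by $(X^i,Y^i)$ and its last vector $g$ by $(u_i,v_i)$. With $b_i=h_{k_i}>24$, define recursively
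$$\nu_i=\frac{a_i}{X^i+Y^i/\eta+b_iu_i},\qquad\xi_i=\zeta_i+a_i-\nu_iX^i,$$
$$\zeta_{i+1}=\nu_iY^i,\qquad a_{i+1}=\nu_i(b_iv_i-8).$$
By Lemma 3.4 and the choice of $\eta$ and $\beta$,
$$\frac{a_{i+1}}{a_i}\ge\frac{\beta\gamma_{k_i}/(1+2\eta)-8}{(1+2\eta)\beta s_i+c_\eta+4\eta\beta\Gamma}\ge\frac{\gamma_{k_i}-\varepsilon}{s_i+\varepsilon}.$$
Hence $2\beta\Gamma\le a_{r+1}\le2\beta\Gamma\nu_r$, and so $\nu_r\ge1$. Put
$$\phi_j(p)=\sum_{i=1}^r\nu_i\,\chi(p_i-\xi_i,\ \zeta_{i+1}-p_{i+1}).$$
We have $\xi_i-\zeta_i=\zeta_{i+1}/\eta+\nu_ib_iu_i$. By (3.3), the $i$th term vanishes if
$$(p_i\le\zeta_i\text{ and }p_{i+1}=0)\quad\text{or}\quad(p_i\le\xi_i\text{ and }p_{i+1}\ge\zeta_{i+1}).\tag{3.5}$$
In particular $E_j$ is idle at $x^0,\dots,x^{k_0}$. The point $x^{k_0+1}$ does not depend on $t$, and its component in $E_j$ is $(\zeta_1+a_1)e_1$.

*Step 3: an auxiliary iteration.* Starting from $x^{k_0+1}$, consider
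$$y^k=\operatorname{prox}_{t_k\phi}(x^k),\qquad x^{k+1}=x^k-h_k(x^k-y^k),\qquad k_0<k\le k_r.\tag{3.6}$$
This iteration acts separately on the spaces $E_1,\dots,E_j$. Let $k_{i-1}<k\le k_i$, and let $P,g$ be the corresponding vectors from Lemma 3.4. We claim that $p=x_j^k$ satisfies
$$\begin{gathered}(p_i-\xi_i,\ \zeta_{i+1}-p_{i+1})=\nu_iP,\\\zeta_l\le p_l\le\xi_l\quad(l<i),\qquad p_l=0\quad(l>i+1).\end{gathered}\tag{3.7}$$
This holds for $k=k_0+1$.

Assume (3.7), and let $p'=p-\nu_i(g_1e_i-g_2e_{i+1})$. Since $P-g$ has positive entries, $p_i'>\xi_i>\zeta_i$ and $p_{i+1}'<\zeta_{i+1}$. By (3.5), all terms of $\phi_j$ except the $i$th vanish at $p'$. Being nonnegative, they have $0$ as a subgradient there. Lemma 3.4(1) gives $p-p'\in t_k\partial\phi_j(p')$, that is, $p'=y_j^k$.

For $k<k_i$, the update (3.6) therefore preserves (3.7). For $k=k_i$, it produces the coordinates
$$p_i=\xi_i+\nu_i(8\eta-b_iu_i)\in[\zeta_i,\xi_i],\qquad p_{i+1}=\zeta_{i+1}+a_{i+1}.$$
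If $i<r$, this is (3.7) at the start of the next gap, so the claim is proved. Lemma 3.4(1) now gives
$$\phi(y^{k_r})\ge1+\nu_r^2\ge1+\eta.\tag{3.8}$$

*Step 4: the choice of $t$.* The map
$$t\mapsto\big(\min\{1+\eta,\phi(y^k)\}\big)_{k_0<k\le k_r}$$
is a continuous self-map of a cube. Fix a fixed point $t$, which exists by Brouwer's theorem. This determines $\phi_j$. By (3.8) there is a first index $\bar k$ with $t_{\bar k}=1+\eta$.

On the finite sum $E_1\oplus\dots\oplus E_j$, the point $y(x)$ is characterized by $y=\operatorname{prox}_{\phi(y)\phi}(x)$. For $k_0<k<\bar k$ we have $t_k=\phi(y^k)$, and hence $y^k=y(x^k)$. Thus (3.6) coincides with (1.3) up to $x^{\bar k}$.

Let $t^*=\phi(y(x^{\bar k}))$. The function $\tau\mapsto\phi(\operatorname{prox}_{\tau\phi}x)$ is nonincreasing. If $t^*<1+\eta$, it would follow that $t^*\ge\phi(y^{\bar k})\ge1+\eta$, a contradiction. Therefore
$$f(x^{\bar k})\ge\tfrac12\beta(1+\eta)^2>\tfrac12\beta(1+\eta).$$

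Now replace the provisional zeros by positive parameters smaller than $\min\{1/j,1/\Gamma\}$. By continuity, they can be taken so small that $f(x^{\bar k})>\frac12\beta(1+\eta)$ still holds. Put $N_{j+1}=k_r+1$, which completes stage $j$.

Each later space is idle up to the beginning of its own stage, so it does not affect this inequality. The parameters are admissible, because stage $j$ has $\alpha_{k_0}\gamma_{k_0}=1/(j+1)$ with $\gamma_{k_0}>\varepsilon$. Yet $f(x^k)>(1+\eta)\min f$ infinitely often. Hence (a) fails. □

**Remark 3.6.** If $\limsup\gamma_k<2/L$, choose $\varepsilon<1/L$ with $\gamma_k\le2\varepsilon$ for large $k$. All late factors in (1.5) are then at most $1$, so Theorem 3.3 applies. This covers [13, Theorem 3.3].

The inequality $\varepsilon<1/L$ must be strict. For $C=Q=\{0\}\subset\Re$, $A=1$ and $\gamma_k=1$, we have $G(1/L)=1$ but $x^{k+1}=-(1+\alpha_k)x^k$.

**Remark 3.7.** Let the steps alternate between $a/L$ and $b/L$, where $0<a\le b$. Theorem 3.3 applies if
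$$(a-1)_+(b-1)_+<1\qquad\text{and}\qquad b<a+2.$$
Indeed, take $\varepsilon<1/L$ close to $1/L$. A link of a chain between indices of equal parity has factor at most $1$. The other links alternate in type, and two successive ones have product at most $1$. For example, $(a,b)=(1.4,3.3)$ is allowed, with mean step $2.35/L$.

**Remark 3.8.** Suppose that $\gamma_k\to0$ outside a subsequence $m_1<m_2<\cdots$. Let $\gamma_{m_j}$ tend to $\gamma'>0$ for odd $j$ and to $\gamma''>0$ for even $j$. Let the sum of the steps strictly between $m_{j-1}$ and $m_j$ tend to finite limits $s'$ and $s''$, respectively. Then property (a) of Theorem 3.5 holds if and only if
$$\gamma'\gamma''\le s's''\qquad\text{and}\qquad|\gamma'-\gamma''|\le s'+s''.$$
Sufficiency follows as in Remark 3.7. For necessity, take $\varepsilon$ small and use the chain of all late $m_j$, or of every second one. Thus infinitely many steps may stay bounded away from zero even when $\|A\|$ is unknown.

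## 4 Conclusions

We have characterized the predetermined step sizes for which the regularized gradient algorithm finds the minimum-norm least-squares solution of every split feasibility problem that has one, under every admissible regularization. The criterion consists of boundedness and the finiteness of $G(\varepsilon)$ for all $\varepsilon>0$. Its sufficiency covers the consistent finite-dimensional problems of [13]. The necessity of the product condition uses inconsistent infinite-dimensional problems, and we do not claim it for consistent problems alone or in a fixed finite dimension.
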